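# OBSERVING STUBBORNNESS: SHARP LIMITS FOR SLOW LINEAR REWARD-REWARD MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Reward-Reward mechanism reinforces the action it has just chosen even when that action is penalized. Its action probabilities, however, are hidden. We ask whether an observer who sees every choice and every response, for ever, can detect and measure this stubbornness. Let the step be $bs$ after a penalty and $b(1+s)$ after a reward, so that $s=0$ is the Reward-Inaction scheme. We answer the question as $b\to0$, for any number of actions and a uniform start. The environment is known and stationary, with a unique best action and positive reward probabilities. Although the machine makes of the order of $1/b$ wrong choices, the least error probability in deciding between two values of $s$ is $b^{\chi+o(1)}$. For $s>0$, the least asymptotic variance in estimating $s$ is $1/(I(s)\ln(1/b))$. We compute $\chi$ and $I(s)$, and give an efficient estimator which needs an upper bound on $s$ but not the value of $b$. In contrast, when all actions are equally good, the testing error is at most $C\exp(-c/\sqrt b)$.

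## I. INTRODUCTION

A learning automaton may be read as an algorithm or as a description of an organism. Christensen and Oommen [5] proved the ε-optimality of the two-action Linear Reward-Reward ($L_{RR}$) scheme and proposed it as a model of stubborn organisms. They also compared it with the Linear Reward-Inaction ($L_{RI}$) scheme. Stubbornness is a property of the hidden probability vector, whereas a psychologist records only choices and responses. Can such a record show that the subject is stubborn?

Fitting linear learning models goes back to Bush and Mosteller [4]. It is known that a tendency to repeat choices can be confounded with the effects of reward; see Katahira [10]. The closest rigorous work known to us is by Aubert, Lehéricy and Reynaud-Bouret [1], who estimate the learning rate of Exp3 from one record. For two actions, one of them with zero loss, they show that a constant rate cannot be estimated with better than logarithmic accuracy in the number of trials. For a small rate $\eta$ they obtain relative error $O(\eta^{1/4})$, and leave its sharpness open. Model selection from one record is studied in [2]. Local asymptotic normality for bandits is proved in [14], where the unknown parameters belong to the environment.

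We know of no earlier matching bounds for the parameter studied here. We obtain the exact testing exponent (Theorem V), the exact information (Theorem VI) and an efficient estimator (Theorem VII). The information lies in the tail of the record, after the machine has all but converged. This is the part removed by the truncated likelihood of [1], so a different analysis is needed.

### I.1 Fundamentals

There are $R\ge2$ actions. The index $i$ ranges over $1,\dots,R$ and the index $j$ over $2,\dots,R$. Action $i$ is rewarded with probability $d_i$. Except in Theorem VIII we assume that
$$1\ge d_1>d_j>0,\qquad\text{and put}\quad \Delta_j=d_1-d_j .$$

Let $e(n)$ be the indicator vector of the action chosen at time $n$, and let $Y_n$ be 1 for a reward and 0 for a penalty. The machine draws its action from $p(n)$, where $p(0)$ is uniform and
$$p(n+1)=p(n)+b(s+Y_n)\big(e(n)-p(n)\big).\tag{1}$$
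For $R=2$ this is the scheme of [5], with the same $b$ and with $s=(1-a-b)/b$. We call $s$ the **stubbornness**. It lies in a fixed interval $[0,s_*]$.

The **record** is the infinite sequence $(e(n),Y_n)_{n\ge0}$, and $P_s$ is its law. All limits are as $b\to0$, and $L=\ln(1/b)$.

### I.2 Criteria for the Observer

For $s\ne s'$, the least error of a test is
$$\mathrm{Err}(s,s')=\inf_A\,\big[P_s(A^c)+P_{s'}(A)\big].$$
Put $\theta_j(s)=s+(d_1+d_j)/2$, and abbreviate $\theta_j=\theta_j(s)$, $\theta_j'=\theta_j(s')$. The two constants of the paper are
$$I(s)=\sum_j\frac1{2\theta_j\Delta_j}=\sum_j\frac1{(s+d_1)^2-(s+d_j)^2}\tag{2}$$
and $\chi=\max_{0\le v\le1}\Psi(v)$, where
$$\Psi(v)=\sum_j\frac{\sqrt{v\theta_j^2+(1-v)\theta_j'^2}-v\theta_j-(1-v)\theta_j'}{2\Delta_j}.\tag{3}$$

### I.3 Note on the Tools

We use Freedman's inequality [6]. If a martingale starts at 0, has increments bounded by $B$, and has total conditional variance at most $V$, then
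$$P(\sup|M_n|\ge\lambda)\le2\exp\big(-\lambda^2/(2V+2B\lambda)\big).$$
We also use the maximal inequality for nonnegative supermartingales and the martingale central limit theorem [8]. Finally, if $X$ has mean zero and $|X|\le\epsilon\le1$, then
$$Ee^X\le\exp\big((1+\epsilon)EX^2/2\big).\tag{4}$$

The letters $C,c$ denote positive constants. In Theorems I–III, these and the $o(\cdot)$ terms depend only on the environment and $s_*$. Later they may depend on other fixed parameters. We write $O_Q,o_Q$ for orders in $Q$-probability and $E_n$ for expectation given the record before time $n$. The argument $n$ is often omitted.

## II. OBSERVING A REWARD-REWARD MECHANISM

### II.1 A Hybrid Mechanism

Let $p$ and $p'$ be computed by (1) from the **same** record, with stubbornness $s$ and $s'$. Put $\kappa=s-s'$. Given weights $w_j\in[0,1]$, define
$$r_j=w_jp_j+(1-w_j)p_j',\qquad r_1=1-\sum_jr_j,\qquad s_j=w_js'+(1-w_j)s.$$
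The hybrid machine draws its action from $r(n)$ if $r_1(n)\ge0$, and from $p(n)$ otherwise. Let $Q$ be the law of its record. When $w\equiv1$, we have $Q=P_s$.

For $\sigma\in[0,s_*]$ define
$$X_j^\sigma(n+1)=\big(1-b(\sigma+Y_n)\big)X_j^\sigma(n)+b(e_j-r_j),\qquad X_j^\sigma(0)=0,\tag{5}$$
and put $\delta_j=X_j^{s_j}$. Since $sp_j-s'p_j'=\kappa r_j+s_j(p_j-p_j')$, subtracting the two copies of (1) gives
$$p_j-p_j'=\kappa\delta_j.$$

We normalize as follows:
$$y_j(n)=e^{-\Delta_jbn},\qquad x_j=\frac{y_j}{b},\qquad Z_j=\frac{\delta_j}{\sqrt{by_j}},\qquad \xi_j=\frac{e_j-r_j}{\sqrt{x_j}}.$$
We shall see that $Z_j$ behaves like an Ornstein-Uhlenbeck process in the time $bn$, until $x_j$ becomes of order one. That takes time about $L/\Delta_j$, which is the source of the logarithm.

To control $r$ we need exact martingales. For $i\in\{1,j\}$ let
$$u_j^{(i)}=\frac{w_j(s'+d_i)p_j+(1-w_j)(s+d_i)p_j'}{s_j+d_i}.$$
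This is a convex combination of $p_j$ and $p_j'$, and it lies between $cr_j$ and $Cr_j$. Put
$$u_j=u_j^{(j)},\qquad u_1=1-\sum_ju_j^{(1)},\qquad D_n=\sum_id_ir_i(n)=d_1-\sum_j\Delta_jr_j(n).$$
When the action is drawn from $r$,
$$E_n[p_j(n+1)]-p_j=b\big[(s+d_i)(r_j-p_j)+(d_j-d_i)r_j+(d_i-D_n)p_j\big],$$
and likewise for $p_j'$. The first terms in the brackets cancel in $u_j^{(i)}$. It follows that $E_n[u_i(n+1)]=(1+b(d_i-D_n))u_i(n)$ for every $i$. Thus, as long as $r$ is used,
$$U_i=u_i/\pi_i,\qquad\text{where}\quad\pi_i(n)=\prod_{k<n}\big(1+b(d_i-D_k)\big),$$
is a martingale starting at $1/R$.

**Definitions**

(i) Fix $K$ with $L^{1/8}\le K\le L^{10}$. Unless stated otherwise, $K=L^{1/8}$. Let $N_j$ be the last $n$ with $x_j(n)\ge K$.

(ii) Let $\tau$ be the first $n$ at which one of the following fails:

- (a) $|U_i(n)-1/R|\le K^{-1/3}$ for $i=1$, and for each $i\ge2$ with $n\le N_i$;
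- (b) $|Z_j(n)|\le x_j(n)^{1/10}$ for each $j$ with $n\le N_j$.

(iii) The **window** of action $j$ is $W_j=\{n:\sqrt L\le bn\le L/\Delta_j-\sqrt L\}$. Its first element is $n_0=\lceil\sqrt L/b\rceil$. For small $b$ it ends before $N_j$.

### II.2 Theoretical Properties of the Record

**Theorem I**

For $n<\tau$:

(i) $1\le\pi_1\le2R$ and $r_1\ge1/(2R)$.

(ii) If $n\le N_j$, then $p_j,p_j',r_j$ lie between $cy_j$ and $Cy_j$, and $|\delta_j|\le y_jx_j^{-2/5}$.

(iii) If $n\ge n_0$, then $r_1=1-o(1)$. If also $n\le N_j$, then $r_j=(1+o(1))y_j$.

Furthermore, $Q(\tau<\infty)\le C\exp(-cK^{1/5})$.

**Proof:**

Statements (i)–(iii) are deterministic. The sequence $\pi_1$ is nondecreasing, and $\pi_1=u_1/U_1\le R+o(1)$ by (a). In particular,
$$b\sum_{k<\tau}(d_1-D_k)\le C.\tag{6}$$

For $n\le N_j$ we have $\pi_j=\pi_1y_j(1+O(bL))$. Hence $u_j=(1+o(1))\pi_1y_j/R$ by (a). Condition (b) says that $|\delta_j|\le y_jx_j^{-2/5}=o(y_j)$. Thus $p_j,p_j',r_j$ and $u_j^{(1)}$ all equal $(1+o(1))\pi_1y_j/R$, which gives (ii).

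For $n\le n_0$ it follows that $r_1=u_1+o(1)\ge1/R-o(1)$. At $n_0$ it follows that $u_1=1-o(1)$, so that $\pi_1(n_0)=R+o(1)$. By monotonicity, $\pi_1=R+o(1)$ and $u_1=1-o(1)$ at all later times before $\tau$. Since $1-r_1\le C(1-u_1)$, we obtain (i) and (iii). In particular, $Q$ uses $r$ before $\tau$.

Now stop all martingales at $\tau$. Each $u_j^{(i)}$ changes in one step by at most $Cb(e_j+r_j)$. So $U_1$ has increments at most $Cb$ and conditional variances at most $Cb^2(d_1-D_n)$. By (6),
$$\text{the total conditional variance of }U_1\text{ is at most }Cb.\tag{7}$$
Up to $N_j$, the martingale $U_j$ has increments at most $C/K$ and total conditional variance at most $\sum_nCb/x_j\le C/K$. By Freedman's inequality, (a) fails at $\tau$ with probability at most $C\exp(-cK^{1/3})$.

For (b), put $m=s_j+d_1$ and $\Phi(n)=\prod_{k<n}(1-b(s_j+D_k))$. By (6), $\Phi(n)$ is within constant factors of $e^{-mbn}$ for $n\le\min(\tau,N_j)$. By (5), $\delta_j/\Phi$ is a martingale with increments
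$$b\big[e_j-r_j-(Y_n-D_n)\delta_j\big]/\Phi(n+1).$$
Fix an integer $l\le bN_j+1$ and write $y=e^{-\Delta_jl}$, $x=y/b$. Consider times up to $\min(l/b,N_j)$. The increments are at most $Cbe^{ml}$. Since $2m>\Delta_j$, the total conditional variance is at most $Cbye^{2ml}$.

A failure of (b) with $l-1<b\tau\le l$ requires the martingale to reach $cx^{1/10}\sqrt{by}\,e^{ml}$. This has probability at most $2\exp(-cx^{1/5})$. The values of $x$ form a geometric sequence bounded below by $cK$, so summing over $l$ finishes the proof. •••

From now on, whenever we take moments of a sum, its terms with $n\ge\tau$ are omitted. This changes nothing on $\{\tau=\infty\}$.

**Theorem II**

For $\sigma\in[0,s_*]$ and $n\le N_j$,
$$E_Q\big[(X_j^\sigma)^2+(\partial_\sigma X_j^\sigma)^2;\ n<\tau\big]\le Cby_j(n).$$

**Proof:**

Both processes start at 0 and satisfy
$$X(n+1)=(1-b(\sigma+Y_n))X+bF+bG.$$
Here $(F,G)=(0,e_j-r_j)$ for the first and $(F,G)=(-X_j^\sigma,0)$ for the second. For $n<\tau$,
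$$E_n[X(n+1)^2]\le\big(1-2b(\sigma+D_n)+bd_1/2\big)X^2+CbF^2+Cb^2y_j.$$
Let $V_n=E_Q[X^2/(by_j\pi_1^2);\,n<\tau]$. Dividing by $y_j\pi_1^2$ changes the first factor into
$$1+b\big(\Delta_j-2\sigma-3d_1/2\big)+O(b^2)\le1-cb.$$
Hence
$$V_{n+1}\le(1-cb)V_n+Cb\big(1+E_Q[F^2;n<\tau]/(by_j)\big).$$
This bounds $V_n$ for the first process, and then for the second. Theorem I(i) removes $\pi_1$. •••

For an interval $n_0\le n<\nu$, put
$$M_j=\sum Z_j\xi_j,\qquad S_j=b\sum Z_j^2,\qquad\rho_j=\theta_j(s_j).$$
When no interval is specified, it is $W_j$.

**Theorem III**

Outside an event of $Q$-probability at most $C\exp(-cK^{1/5})$, we have $\tau=\infty$ and, for all $j$ and $n_0\le\nu\le N_j$,
$$Z_j(\nu)^2-Z_j(n_0)^2=2M_j-2\rho_jS_j+b(\nu-n_0)+o(L+S_j).\tag{8}$$
For the interval $W_j$,
$$M_j=O_Q(\sqrt L),\qquad S_j=\frac{L}{2\rho_j\Delta_j}+o_Q(L).\tag{9}$$

**Proof:**

Drop the index $j$ from $Z,\xi,x$. Before $\tau$ we have $Z^2\le b^{-1/5}$, $|Z\xi|\le K^{-2/5}$ and $\xi^2\le1/x\le1/K$. By (5),
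$$Z(n+1)=\big(1-b(s_j+Y_n-\Delta_j/2)+O(b^2)\big)Z+(1+O(b))\xi.$$
Squaring gives
$$Z(n+1)^2-Z^2=-2b(s_j+Y_n-\Delta_j/2)Z^2+2Z\xi+\xi^2+o(b).$$

We replace $Y_n$ by $D_n$ and $\xi^2$ by $E_n\xi^2$. The errors sum to two martingales. The first has increments $O(b^{4/5})$ and $O(L/b)$ terms. The second has increments at most $1/K$ and total conditional variance at most $\sum Cb/x\le C/K$. Both stay bounded by 1, except with probability $Ce^{-cK}$.

By Theorem I(iii), $s_j+D_n-\Delta_j/2=\rho_j+o(1)$ and $E_n\xi^2=b(1+o(1))$. Summation gives (8).

On $W_j$, Theorem II shows that $S_j$ and $M_j^2$ are $O_Q(L)$, and that the left side of (8) is $O_Q(1)$. This gives (9). •••

The next result accounts for the whole infinite record. Derivatives of measures denote densities of absolutely continuous parts.

**Theorem IV**

Consider either of the following cases:

(A) $s\neq s'$ and $w\in(0,1)^{R-1}$ are fixed, and $\tilde p$ is $p$ or $p'$.

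(B) $w\equiv1$, $s'=s+z/\sqrt L$ with $s,z$ fixed, and $\tilde p=p'$.

Let $\tilde P$ be the law of the machine which draws from $\tilde p$. Write $\tilde p_j-r_j=\eta_j\delta_j$ with constants $\eta_j$, and put $\eta=\max|\eta_j|$. Then
$$\ln\frac{d\tilde P}{dQ}=\sum_j\Big(\eta_jM_j-\frac{\eta_j^2}2S_j\Big)+o_Q(1+\eta^2L).$$

**Proof:**

Let $\tau'$ be the smaller of $\tau$ and the first time some $U_j$ exceeds $K$. By Theorem I and the maximal inequality, $Q(\tau'<\infty)\to0$. We omit all terms with $n\ge\tau'$.

Put $f_i=(\tilde p_i-r_i)/r_i$. The density is the almost sure limit of the finite likelihood ratios, and $\sum_ir_if_i=0$. Its logarithm is therefore
$$\sum_n\sum_i\big[e_i\ln(1+f_i)-r_if_i\big].$$
We split this sum into three parts.

*Action $j$, for $n\ge N_j$.* Put $t=b(n-N_j)$. At each step $\pi_j/\pi_1$ is multiplied by at most $e^{-b\Delta_j/2}$, and $\tilde p_j$ by at least $1-Cb$. Hence
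$$r_j\le CbK^2e^{-ct},\qquad\tilde p_j\ge cbKe^{-Ct}.$$
In particular, $E_Q\sum(1+t)e_j=E_Q\sum(1+t)r_j\le CK^2$. By (5),
$$|\delta_j(n+1)|\le(1-bY_n)|\delta_j|+b(e_j+r_j).$$
Since $E_nY_n\ge\min_id_i>0$ and $|\delta_j(N_j)|\le CbK$, we obtain
$$E_Q\sum_{n\ge N_j}|\delta_j|\le CK^2,\qquad\sup_{n\ge N_j}|\delta_j|=O_Q(bK^2).\tag{10}$$

In case (A), $|f_j|\le C$ and $|\ln(1+f_j)|\le C(\ln K+t)$. This part is then $O_Q(K^2\ln K)=o_Q(L)$. In case (B), (10) gives
$$E_Q\sum e_j|f_j|=E_Q\sum r_j|f_j|\le C\eta K^2\to0,$$
so this part is $o_Q(1)$.

*Action 1.* Here $|f_1|\le C\eta\sum_j|\delta_j|$. By Theorems I and II and (10), $\sup|f_1|=o_Q(1)$ and $\sum f_1^2=O_Q(\eta^2)$. The contribution is $\sum(e_1-r_1)f_1+O(\sum f_1^2)$. The first sum is a martingale with conditional variance at most $\sum f_1^2$. So the contribution is $O_Q(\eta)$, which is negligible in both cases.

*Action $j$, for $n<N_j$.* Here $|f_j|\le C\eta K^{-2/5}$, so the contribution is
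$$\sum(e_j-r_j)f_j-\big(\tfrac12+o(1)\big)\sum e_jf_j^2.$$
We have
$$(e_j-r_j)f_j=\eta_jZ_j\xi_j\,\frac{y_j}{r_j},\qquad r_jf_j^2=\eta_j^2\,bZ_j^2\,\frac{y_j}{r_j}.$$
The ratio $y_j/r_j$ is $1+o(1)$ on $W_j$, and is bounded at the remaining $O(\sqrt L/b)$ indices. Theorem II therefore gives
$$\sum(e_j-r_j)f_j=\eta_jM_j+o_Q(\eta\sqrt L),\qquad\sum r_jf_j^2=\eta_j^2S_j+o_Q(\eta^2L).$$
Finally, $\sum(e_j-r_j)f_j^2$ has variance at most $E_Q\sum r_jf_j^4=o(\eta^4L)$, and is negligible. •••

We can now prove the main result.

**Theorem V**

Under the assumptions of Section I.1, for fixed $s\ne s'$,
$$\mathrm{Err}(s,s')=b^{\chi+o(1)}.$$

**Proof:**

The function $\Psi$ vanishes at 0 and 1 and is positive between them. Let $v$ be its maximizer, so that $\Psi'(v)=0$. Put
$$\omega_j=\sqrt{v\theta_j^2+(1-v)\theta_j'^2}.$$

*Lower bound.* Since $\omega_j$ is strictly between $\theta_j$ and $\theta_j'$, we can choose $w_j\in(0,1)$ with $\rho_j=\omega_j$. Then $\eta_j=\omega_j-\theta_j'$ for $\tilde p=p$, and $\eta_j=\omega_j-\theta_j$ for $\tilde p=p'$. Theorem IV and (9) give
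$$\ln\frac{dP_s}{dQ}=-JL+o_Q(L),\qquad\ln\frac{dP_{s'}}{dQ}=-J'L+o_Q(L),$$
where
$$J=\sum_j\frac{(\omega_j-\theta_j')^2}{4\omega_j\Delta_j},\qquad J'=\sum_j\frac{(\omega_j-\theta_j)^2}{4\omega_j\Delta_j}.$$
Expanding the squares shows that $(1-v)J+vJ'=\Psi(v)$ and $J'-J=\Psi'(v)$. Hence $J=J'=\chi$. For every event $A$,
$$P_s(A^c)+P_{s'}(A)\ge E_Q\min\Big(\frac{dP_s}{dQ},\frac{dP_{s'}}{dQ}\Big)\ge b^{\chi+o(1)}.$$

*Upper bound.* Note that $Z_j=(p_j-p_j')/(\kappa\sqrt{by_j})$ does not depend on $w$. Let $\nu_j$ be the first $n\in W_j$ with
$$bn\ge L/\Delta_j-2\sqrt L\quad\text{and}\quad|Z_j(n)|\le L^{1/3}.$$
If there is none, let $\nu_j$ be the first index after $W_j$. The test decides for $s$ when
$$\Lambda=\sum_j\sum_{n_0\le n<\nu_j}\frac{p_j-p_j'}{y_j}\Big(e_j-\frac{p_j+p_j'}2\Big)>0.$$
Exchanging $s$ and $s'$ changes the sign of $\Lambda$ and preserves $\chi$. So it suffices to bound $P_s(\Lambda\le0)$.

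Take $w\equiv1$, so that $\rho_j=\theta_j'$, and take $K=L^{10}$. The exceptional event of Theorem III has probability at most $Ce^{-cL^2}$, and we discard it. Compute $M_j,S_j$ on $[n_0,\nu_j)$, and let $M,S$ be their sums over $j$. Then $\Lambda=\kappa M+\kappa^2S/2$.

For fixed constants $g_j$, the increments of $\sum g_jM_j$ are $o(1)$. Since at most one $e_j$ is nonzero, their conditional variance is at most $(1+o(1))b\sum g_j^2Z_j^2$. By (4),
$$E_{P_s}\Big[\exp\sum_j\big(g_jM_j-(\tfrac12+o(1))g_j^2S_j\big);\ \tau=\infty\Big]\le1.\tag{11}$$

First take $g_j=-\kappa/2$. On $\{\Lambda\le0\}$ the exponent in (11) is at least $\kappa^2S/10$. With $B=10\chi/\kappa^2$, the event $\{\Lambda\le0,\ S>BL\}$ therefore contributes at most $b^\chi$.

Now suppose that $S\le BL$. Then $|Z_j(\nu_j)|\le L^{1/3}$, since otherwise $S_j\ge\frac12L^{7/6}$. Hence (8) gives
$$M_j-\theta_j'S_j\le-\frac{L}{2\Delta_j}+o(L).$$
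Take $g_j=\theta_j'-\omega_j$, and put $h_j=\omega_j-v\theta_j-(1-v)\theta_j'\ge0$. Then $g_j=-v\kappa-h_j$ and $g_j^2=v\kappa^2-2h_j\theta_j'$. Consequently,
$$\sum_j\big(g_jM_j-\tfrac12g_j^2S_j\big)=-v\Lambda-\sum_jh_j(M_j-\theta_j'S_j).$$
On $\{\Lambda\le0,\ S\le BL\}$ this is at least $L\sum_jh_j/(2\Delta_j)-o(L)=\chi L-o(L)$. By (11), this event contributes at most $b^{\chi-o(1)}$. •••

**Corollary V.1**

For two actions, the least error in distinguishing the $L_{RR}$ scheme of stubbornness $s>0$ from the $L_{RI}$ scheme with the same $b$ is $b^{\chi+o(1)}$, where
$$\chi=\frac{s^2}{8(d_1-d_2)(s+d_1+d_2)}.$$

**Proof:**

For $R=2$, the equation $J=J'$ gives $\omega_2=(\theta_2+\theta_2')/2$. Substitute this in $J$ and put $s'=0$. •••

We turn from detection to measurement.

**Theorem VI**

Let $0<s<s_*$ and $s_z=s+z/\sqrt L$. There are random variables $\zeta$, converging in law under $P_s$ to $N(0,I(s))$, such that for every fixed $z$,
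$$\ln\frac{dP_{s_z}}{dP_s}=z\zeta-\frac{z^2}2I(s)+o_{P_s}(1).$$
Consequently every estimator $\tilde s$, even one that uses $b$, satisfies
$$\lim_{A\to\infty}\ \liminf_{b\to0}\ \sup_{|z|\le A}\ L\,E_{P_{s_z}}(\tilde s-s_z)^2\ge\frac1{I(s)}.$$

**Proof:**

Take $w\equiv1$, so that $Q=P_s$ and $r=p$. Let $M(\sigma)$ and $S(\sigma)$ be $\sum_jM_j$ and $\sum_jS_j$ on the full windows, for $s'=\sigma$. They are computed from $X^\sigma$.

Apply Theorem II with the time $\tau$ belonging to $s'=s$. It shows that $(\partial_\sigma M)^2$ and $\sum_j\sum_{W_j}(\partial_\sigma X_j^\sigma)^2/y_j$ have expectations $O(L)$, uniformly in $\sigma$. Integrating over $\sigma$ and using the Cauchy-Schwarz inequality, we get
$$\sup_{\sigma\ne\sigma'}\frac{|M(\sigma)-M(\sigma')|+\big|\sqrt{S(\sigma)}-\sqrt{S(\sigma')}\big|}{|\sigma-\sigma'|^{1/2}}=O_Q(\sqrt L).\tag{12}$$
By (9), $S(\sigma)/L\to I(\sigma)$ in probability for each $\sigma$. Hence
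$$\sup_\sigma|S(\sigma)/L-I(\sigma)|=o_Q(1).\tag{13}$$

The stopped martingale $M(s)$ has increments $o(1)$. Its total conditional variance is $(1+o(1))S(s)$, because $\sum_jr_j=o(1)$ on the windows. Thus $\zeta=M(s)/\sqrt L$ converges in law to $N(0,I(s))$.

Theorem IV(B), in which $\eta_j=z/\sqrt L$, now gives the expansion by (12) and (13). Hájek's local asymptotic minimax theorem [9, Theorem II.12.1] states that such an expansion implies the displayed inequality. •••

We now construct an estimator that does not use $b$. Let
$$\Gamma=\sum_n\sum_j\Delta_je_j(n)$$
be the total regret. Let $\hat k$ be the positive integer nearest to $\sqrt{\Gamma/\ln R}$, and put $\hat b=\hat k^{-2}$.

For a trial step $\beta$, compute $p^{\beta,\sigma}$ from the record by (1) with parameters $(\beta,\sigma)$. Define $y_j^\beta$ and $W_j^\beta$ with $\beta$ in place of $b$, and set
$$\ell_\beta(\sigma)=\frac12\sum_j\sum_{n\in W_j^\beta}\frac{(e_j-p_j^{\beta,\sigma})^2}{y_j^\beta}.$$
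Let $\hat s$ minimize $\ell_{\hat b}$ over the multiples of $1/\ln(1/\hat b)$ in $[0,s_*]$. Where these definitions fail, for example if $\Gamma=\infty$, choose the estimates arbitrarily.

**Theorem VII**

Under $P_s$,
$$b\,\Gamma=\ln R+O_{P_s}(\sqrt b),\qquad\hat b/b=1+O_{P_s}(\sqrt b).$$
If $0<s<s_*$, then $\sqrt L(\hat s-s)$ converges in law to $N(0,1/I(s))$.

**Proof:**

Take $w\equiv1$ and $s'=s$, so that $Q=P_s$ and $u=r=p$. On $\{\tau=\infty\}$, (6) gives $p_1(n)\to1$. Then (7) gives
$$1/\pi_1(\infty)=U_1(\infty)=1/R+O_Q(\sqrt b).$$
Also $\ln\pi_1(\infty)=b\sum(d_1-D_n)+O(b)$. The difference $b\Gamma-b\sum(d_1-D_n)$ is a martingale whose variance is $O(b)$, by (6). This proves the claim about $\Gamma$.

It follows that $\hat k=b^{-1/2}+O_Q(1)$. With probability as near 1 as desired, $\hat b$ therefore takes one of boundedly many deterministic values $\beta=b(1+O(\sqrt b))$. It suffices to treat each of them.

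Define
$$H_j=(p_j^{\beta,\sigma}-p_j)\frac{y_j}{y_j^\beta}\,1_{W_j^\beta},\qquad H_j^0=(p_j^{b,\sigma}-p_j)1_{W_j}=(\sigma-s)X_j^\sigma1_{W_j}.$$
Up to a term independent of $\sigma$,
$$\ell_\beta(\sigma)=\sum_{j,n}\Big[-\frac{(e_j-p_j)H_j}{y_j}+\frac{H_j^2}{2y_j}\cdot\frac{y_j^\beta}{y_j}\Big].\tag{14}$$

Unrolling (1) expresses $p_j^{\beta,\sigma}(n)$ as a sum of nonnegative products. For $bn\le CL$, each product changes by a factor $1+O(\sqrt bL)$ when $\beta$ is replaced by $b$. The same holds for $y_j^\beta$. On both windows, then,
$$(p_j^{\beta,\sigma}-p_j)\frac{y_j}{y_j^\beta}=(\sigma-s)X_j^\sigma+O(\sqrt bL)\big(p_j+|X_j^\sigma|\big).$$

Write $\|H\|^2=E_Q\sum_{j,n}H_j^2/y_j$. The two windows differ in $O(L/\sqrt b)$ indices, and $b\sum y_j\le Ce^{-c\sqrt L}$ over their union. Theorems I(ii) and II give
$$\|H^0\|\le C\sqrt L,\qquad\|H-H^0\|\le Ce^{-c\sqrt L}.$$
The linear part of (14) is a martingale with $L^2$ norm at most $C\|H\|$. Replacing $H$ by $H^0$, and $y_j^\beta/y_j$ by 1, thus changes (14) by at most $Ce^{-c\sqrt L}$ in mean.

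There are $O(L)$ grid points. Uniformly over them, (14) therefore equals
$$-z\frac{M(\sigma)}{\sqrt L}+\frac{z^2}2\frac{S(\sigma)}L+o_Q(1),\qquad z=\sqrt L(\sigma-s).$$
This is $o_Q(1)$ at the grid point nearest to $s$. By (12) and (13), the minimizing $z$ is therefore $O_Q(1)$. For bounded $z$ the expression is $-z\zeta+z^2I(s)/2+o_Q(1)$, and the mesh in $z$ tends to zero. Hence $\sqrt L(\hat s-s)=\zeta/I(s)+o_Q(1)$. •••

The last result shows that the observer does much better when the machine has nothing to learn.

**Theorem VIII**

If $d_1=\dots=d_R$ and $s\ne s'$ are fixed, then
$$\mathrm{Err}(s,s')\le C\exp(-c/\sqrt b).$$

**Proof:**

Put $N=2\lceil b^{-3/2}\rceil$, $T=bN$, $\delta=(p_1-p_1')/\kappa$ and $\gamma_n=b(s'+Y_n)$. As in (5),
$$\delta(n+1)=(1-\gamma_n)\delta+b(e_1-p_1).$$
Decide for $s$ when
$$\Lambda=\sum_{n<N}(p_1-p_1')\Big(e_1-\frac{p_1+p_1'}2\Big)>0.$$
By symmetry, we need only bound $P_s(\Lambda\le0)$. We have $\Lambda=\kappa M+\kappa^2S/2$, where now $M=\sum\delta(e_1-p_1)$ and $S=\sum\delta^2$.

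Under $P_s$ the response is independent of the action, so $p_1$ is a martingale with increments $O(b)$. It stays in $[1/(2R),3/4]$ up to time $N$, except with probability $2e^{-c/\sqrt b}$. When it does, $(e_1-p_1)^2\ge c_0=1/(4R^2)$. Squaring the recursion and summing then gives, for $n\le N$,
$$\frac{\delta(n)^2}b\ge-CS+2\tilde M(n)+c_0bn,\qquad\tilde M(n)=\sum_{k<n}(1-\gamma_k)\delta(e_1-p_1).$$
By Hoeffding's lemma, $\exp\big(\lambda\tilde M(n)-\frac{\lambda^2}8\sum_{k<n}\delta^2\big)$ is a supermartingale. The same is true with the partial sums of $M$ in place of $\tilde M$.

Fix a small $\epsilon>0$. If $S\le\epsilon T$, some $n\in[N/2,N)$ has $\delta(n)^2\le2\epsilon b$, and then $\tilde M(n)\le-c_0T/8$. Taking $\lambda=-1$ bounds the probability of this by $e^{-cT}$.

If $S>\epsilon T$ and $\Lambda\le0$, then $-2\kappa M-\kappa^2S/2\ge\kappa^2\epsilon T/2$. Taking $\lambda=-2\kappa$ bounds this probability by $e^{-cT}$ as well. •••

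### II.3 Remarks

(i) The comparison of speeds in [5] holds the reward step $1-a$ fixed, so that a more stubborn machine has a smaller $b$. Theorem VII shows that at equal $b$ the regret is $(\ln R)/b$ to first order, whatever $s$ may be. Counting errors reveals $b$. This is why the difficult rival of a stubborn machine is the $L_{RI}$ machine with the same $b$.

(ii) By Theorem IV, the leading part of the log-likelihood ratio comes from the windows. There every inferior action has probability at most $Ce^{-c\sqrt L}$. Each halving of that probability adds asymptotically the same information, although it contains only half as many errors as the one before.

(iii) Several devices used here are borrowed. Gaussian fluctuations in slow learning are due to Norman [12]. The errors in the tail resemble a Hawkes process with a large initial intensity, whose limit theorems are studied in [7]. Dividing an action probability by a product to obtain a martingale is used for $L_{RI}$ in [11]. Changing the rate of an Ornstein-Uhlenbeck process is a standard method in large deviations [3], and the rounding of $\hat b$ is Le Cam's discretization [13, Section 5.7]. The steps particular to this problem are the hybrid machine, its martingales $U_i$, and the control of the infinite record in Theorem IV.

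## III. NUMERICAL VALUES

The simulations of [5] use $a=0.9$ and $b=0.09$, so that $s=1/9$, with $d_2=0.2$. Table I evaluates our constants for these environments, with $s'=0$.

| $d_1$ | 0.9 | 0.8 | 0.7 | 0.6 | 0.5 | 0.4 |
|---|---|---|---|---|---|---|
| $\chi$ | 0.0018 | 0.0023 | 0.0031 | 0.0042 | 0.0063 | 0.0109 |
| $I(1/9)$ | 1.08 | 1.36 | 1.78 | 2.45 | 3.61 | 6.08 |

**Table I:** Values of the constants in Corollary V.1 and (2).

These are limiting constants, not simulation results, and we claim no error bound at $b=0.09$. They show how weak the evidence remains as learning is slowed. In the first environment, the best possible test has error $b^{0.0018\ldots+o(1)}$.

## IV. CONCLUSIONS

We have determined how well the stubbornness of a slow linear machine can be observed when the environment has a unique best action and positive reward probabilities. One complete record gives the parameter $b$ with relative error $O(\sqrt b)$. It gives the stubbornness only with error of order $1/\sqrt{\ln(1/b)}$, and no estimator improves on our constant in the local minimax sense. The least testing error is an explicit power of $b$.

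An experimenter who wishes to expose a slow stubborn learner should therefore reward all actions equally. We have not shown that the bound of Theorem VIII is sharp. The best adaptive schedule of rewards also remains to be found.
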